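# Beyond the Class Spread: On the Complexity of Teaching Multiple Learners in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu and Lopes found the smallest training set that teaches a scalar parameter, within squared error $\epsilon$, to a class of learners who differ in one hyperparameter. We treat any dimension $d$ and learners with arbitrary smooth, strictly convex regularizers. We prove that the class teaching dimension is $\Phi/\sqrt\epsilon+O(\epsilon^{-1/6})$, where $\Phi$ is the least sum of semi-axes of an ellipsoid containing the gradients of the regularizers at the target. The exponent $1/6$ is sharp. For Gaussian priors with a common isotropic covariance, we give an exact formula once about $d$ items are needed. For arbitrary Gaussian priors whose gradients span the space, we determine the teaching dimension to within one item for all small $\epsilon$. We then study partitioning the class into sections. As $\epsilon\to0$, partitioning saves a factor below $5.05$ on any convex class that is not one-dimensional. On connected classes of a given smoothness, the largest possible saving is $\Theta(\log d)$.

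Machine teaching asks how few training items lead a known learner to a target model [Goldman and Kearns, 1995]. For a single learner it has been studied for Bayesian models [Zhu, 2013] and regularized linear models [Liu and Zhu, 2016]. Zhu *et al.* [2017] introduced the classroom version, in which one training set must serve many learners. They computed the class teaching dimension and the optimal partition for two one-dimensional families. Later work considered iterative teaching of several gradient learners [Yeo *et al.*, 2019; Zhang *et al.*, 2023] and families of consistent learners [Bharti *et al.*, 2024].

To our knowledge, however, the formulas of [Zhu *et al.*, 2017] have not been extended beyond one dimension. Their proofs reduce a class to its two extreme students. In higher dimensions there is no such pair, and the teacher must also divide the lecture among directions.

We identify the quantity that replaces the distance between the extreme students, and show that it governs every smooth class (Theorem 1). In two case studies we obtain results that are precise to one item (Theorems 2 and 3).

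We then turn to partitioning. In one dimension, sections can save an arbitrarily large factor when the students have strong priors. This advantage is bounded by an absolute constant for convex classes of dimension two or more (Theorem 4). For connected classes it survives and can grow by a factor of order $\log d$, but no more (Theorem 5 and Proposition 3).

## 1 Limitation of the One-Dimensional Theory

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Fix a target $\theta^*\in\mathbb R^d$ and a tolerance $\epsilon>0$, and write $r=\sqrt\epsilon$. A *lecture* $D$ is a list of items $(x_i,y_i)\in B\times\mathbb R$. A *student* is a differentiable, strictly convex function $R:\mathbb R^d\to\mathbb R$ that tends to infinity at infinity. It learns
$$\hat\theta_R(D)=\operatorname{argmin}_\theta\ \tfrac12\sum_i(x_i^\top\theta-y_i)^2+R(\theta).$$
We say that $D$ *teaches* $R$ if $\|\hat\theta_R(D)-\theta^*\|^2\le\epsilon$.

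**Definition 1 ([Zhu *et al.*, 2017])** *The class teaching dimension $TD$ of a nonempty set $\mathbb A$ of students is the least size of a lecture that teaches all of them. The partition teaching dimension $PTD$ is the least sum of class teaching dimensions over all partitions of $\mathbb A$ into sections.*

The *Gaussian student* $(\mu,\Lambda)$ has $R(\theta)=\frac12(\theta-\mu)^\top\Lambda(\theta-\mu)$ with $\Lambda\succ0$. It outputs the posterior mean under the prior $N(\mu,\Lambda^{-1})$ and unit noise.

Theorems 1 and 2 of [Zhu *et al.*, 2017] concern Gaussian students with $d=1$. When the empty lecture fails, they give $TD=\lceil\max\{1,\tau\}\rceil$, where respectively
$$\tau=\frac{\lambda(\mu^U-\mu^L)}{2\sqrt\epsilon}-\lambda
\qquad\text{and}\qquad
\tau=\frac{(\lambda^U-\lambda^L)|\theta^*|}{2\sqrt\epsilon}-\frac{\lambda^L+\lambda^U}{2}.\tag{1}$$
In the first class the precision $\lambda$ is shared and the means range from $\mu^L$ to $\mu^U$. (That paper phrases it as mean estimation, which is the case $x_i=1$.) In the second class the means are zero and the precisions range from $\lambda^L$ to $\lambda^U$.

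Both numerators in (1) are the spread of $R'(\theta^*)$ over the class. We therefore put $g_R=\nabla R(\theta^*)$ and let $G$ be the closure of $\{g_R:R\in\mathbb A\}$. Throughout, we assume that $G$ is bounded and that for some $L>0$,
$$\|\nabla R(\theta^*+u)-g_R\|\le L\|u\|\qquad(R\in\mathbb A,\ \|u\|\le r).\tag{2}$$
For Gaussian students, $g=\Lambda(\theta^*-\mu)$ and we may take $L=\sup\|\Lambda\|$. In asymptotic statements, $\epsilon\to0$ while $\mathbb A$, $\theta^*$ and $L$ stay fixed.

A lecture matters only through
$$S=\sum_i x_ix_i^\top,\qquad q=\sum_i(y_i-x_i^\top\theta^*)x_i .$$
Indeed, the error $u=\hat\theta_R(D)-\theta^*$ is the unique solution of
$$Su+\nabla R(\theta^*+u)=q.\tag{3}$$

**Lemma 1** *A pair $(S,q)$ with $S\succeq0$ comes from a lecture of size $n$ if and only if $\operatorname{tr}S\le n$, $\operatorname{rank}S\le n$ and $q\in\operatorname{range}S$.*

**Proof:** Necessity is clear. Conversely, write $S=X^\top X$ with $X\in\mathbb R^{n\times d}$. By the Schur–Horn theorem, every symmetric matrix is orthogonally similar to one with constant diagonal. After multiplying $X$ on the left by an orthogonal matrix, each row therefore has squared norm $\operatorname{tr}S/n\le1$. Use the rows as inputs. Suitable labels exist because $\operatorname{range}X^\top=\operatorname{range}S$. ■

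## 2 Measuring the Diversity of a Class

An *ellipsoid* is a set $c+MB$ with $M\succeq0$. It is *nondegenerate* if $M\succ0$. Its *trace* is $\operatorname{tr}M$, the sum of its semi-axes. We say that a set *spans* if its affine hull is $\mathbb R^d$.

**Definition 2 (Diversity)** *For a nonempty compact $G\subset\mathbb R^d$, $\Phi(G)$ is the least trace of an ellipsoid containing $G$.*

This section collects the facts we need about $\Phi$. They follow the classical pattern of John's theorem [John, 1948] and of duality in optimal design [Pukelsheim, 1993]. See [Pronzato *et al.*, 2014] for related dualities between covariances and enclosing ellipsoids, and [Weber and Schröcker, 2009] for uniqueness of extremal ellipsoids.

We write $s_i(X)$ for singular values, $\|X\|$ for the operator norm, and $\|X\|_p=(\sum_i s_i(X)^p)^{1/p}$. We use the following standard results.

- Hölder's inequality $\|XY\|_p\le\|X\|_{p_1}\|Y\|_{p_2}$ holds for all positive exponents with $1/p=1/p_1+1/p_2$. Also $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ [Bhatia, 1997].
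- Consider a strictly feasible convex program whose constraints are indexed continuously by a compact set. Every solution minimizes the Lagrangian for some finitely supported nonnegative multiplier on the active constraints [Bonnans and Shapiro, 2000].

**Lemma 2** *For $\delta>0$, the set $c+MB+\delta B$ lies in a nondegenerate ellipsoid of trace at most $\big((\operatorname{tr}M)^{2/3}+(d\delta)^{2/3}\big)^{3/2}$.*

**Proof:** We may assume $a=\operatorname{tr}M>0$. For $0<t<1$ let $N=\big(M^2/t+\delta^2I/(1-t)\big)^{1/2}$. Cauchy–Schwarz gives $\|Mv\|+\delta\|v\|\le\|Nv\|$ for all $v$. Comparing support functions, $MB+\delta B\subseteq NB$. Moreover $\operatorname{tr}N\le a/\sqrt t+d\delta/\sqrt{1-t}$. Take $t=a^{2/3}/(a^{2/3}+(d\delta)^{2/3})$. ■

**Lemma 3** *Let $g_a\in\mathbb R^d$ and $\beta_a>0$ depend continuously on $a$ in a compact metric space, and suppose that the $g_a$ span. The program*
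$$\min_{W\succ0,\ b}\ \operatorname{tr}W^{-1}\quad\text{s.t.}\quad\|Wg_a-b\|^2\le\beta_a\ \text{ for all }a\tag{4}$$
*has a solution $(W,b)$. Put $M=W^{-1}$ and $U_a=Wg_a-b$. Some finitely supported measure $\omega$ on $\{a:\|U_a\|^2=\beta_a\}$ satisfies*
$$\int U\,d\omega=0,\qquad\int UU^\top d\omega=M/2.\tag{5}$$
*For every finite measure $\omega$ satisfying (5), this solution minimizes the Lagrangian $\operatorname{tr}W^{-1}+\int(\|Wg_a-b\|^2-\beta_a)\,d\omega$.*

**Proof:** Since the $g_a$ span, the constraints bound $W$ and $b$. The objective blows up as $W$ becomes singular, so a solution exists. The program is convex and strictly feasible, so a multiplier $\omega$ exists.

The Lagrangian is convex, so minimality is equivalent to stationarity. Let $C=\int UU^\top d\omega$. Since $g_a=Mb+MU_a$, stationarity in $b$ and $W$ reads $\int U\,d\omega=0$ and $M^2=MC+CM$. As $M\succ0$, the last equation has the unique solution $C=M/2$. ■

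**Proposition 1** *With $\nu$ ranging over probability measures on $G$,*
$$\Phi(G)=\max_\nu\big(\operatorname{tr}[\operatorname{Cov}(\nu)^{1/3}]\big)^{3/2},\tag{6}$$
*and a finitely supported $\nu$ attains the maximum. If $G$ spans, the optimal ellipsoid $c+MB$ is unique and nondegenerate, and under some such $\nu$ the vector $U=M^{-1}(g-c)$ satisfies*
$$\|U\|=1\ \text{a.s.},\qquad\mathbb EU=0,\qquad\mathbb EUU^\top=M/\Phi(G).\tag{7}$$

**Proof:** Suppose $G\subseteq c+MB$, and write $g=c+MU$ with $\|U\|\le1$. For any $\nu$,
$$\big(\operatorname{tr}[\operatorname{Cov}(\nu)^{1/3}]\big)^{3/2}=\|\operatorname{Cov}(U)^{1/2}M\|_{2/3}\le\|\operatorname{Cov}(U)^{1/2}\|_2\|M\|_1\le\operatorname{tr}M.$$

To show equality we may work in the affine hull of $G$, so assume that $G$ spans. Then $\Phi(G)$ is the value of (4) with $\beta=1$. Normalizing $\omega$ gives (7). Hence $\operatorname{Cov}(\nu)=M^3/\operatorname{tr}M$, which gives equality in (6).

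The optimal $W$ is unique by strict convexity. If two different $b$ were optimal, their midpoint would satisfy all constraints with uniform slack, and scaling $(W,b)$ up would lower the objective. ■

Uniqueness has a consequence that we call *stability*. Suppose that $G$ spans and $G\subseteq c_k+M_kB+\delta_kB$, where $\delta_k\to0$ and $\limsup\operatorname{tr}M_k\le\Phi(G)$. Then $(c_k,M_k)\to(c,M)$, because the sequence is bounded and each limit point is optimal.

**Example 1** *For a segment, $\Phi$ is half the length. For a ball of radius $\rho$ it is $d\rho$. For a box with half-sides $a_k$ it is $(\sum_k a_k^{2/3})^{3/2}$. In each case the lower bound is (6) with the uniform measure on the extreme points. For the box, the semi-axes $a_k^{2/3}(\sum_j a_j^{2/3})^{1/2}$ attain it.*

## 3 Teaching a Diverse Class in Any Dimension

We can now state the main result. From here on, $\Phi$ stands for $\Phi(G)$.

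**Theorem 1** *Let $T=\Phi/\sqrt\epsilon$. Every class satisfying (2) has*
$$\big(T^{2/3}-(dL)^{2/3}\big)_+^{3/2}\ \le\ TD\ \le\ \max\Big\{d,\ \Big\lceil\big(T^{2/3}+(dL)^{2/3}\big)^{3/2}\Big\rceil\Big\}.$$
*In particular, $TD=\Phi/\sqrt\epsilon+O(\epsilon^{-1/6})$.*

**Proof:** We establish two facts that will be used again.

**(a)** *If a lecture with statistics $(S,q)$ teaches $R$, then $g_R\in q+rSB+rLB$.* This is immediate from (2) and (3).

**(b)** *If $G+rLB\subseteq c+NB$ with $N\succ0$, then $TD\le\max\{d,\lceil\operatorname{tr}N/r\rceil\}$.* By Lemma 1, a lecture of this size has $S=N/r$ and $q=c$. For each student, the continuous map
$$u\mapsto rN^{-1}\big(c-\nabla R(\theta^*+u)\big)$$
sends $rB$ into itself, by (2). Brouwer's theorem gives a fixed point in $rB$. It solves (3), so it is the student's error.

For an optimal lecture, (a) and Lemma 2 give $\Phi^{2/3}\le(r\,TD)^{2/3}+(drL)^{2/3}$. This is the lower bound. For the upper bound, apply Lemma 2 with $\delta=rL$ to an optimal ellipsoid for $G$, and use (b). ■

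Thus neither the number of students nor the diameter of the class determines the cost. By Example 1, a ball of gradients is asymptotically $d$ times harder to teach than a segment of the same diameter. A cube is $d^{3/2}$ times harder than one of its edges.

### 3.1 Case Study 1: Bayesian Learners with a Common Covariance

Let $\mathbb A=\{(\mu,\lambda I):\mu\in K\}$ for any compact $K\subset\mathbb R^d$. For $C\succeq0$ with eigenvalues $v_1,\dots,v_d$, define
$$\psi(C)=\lambda\min\Big\{\sum_k(m_k-1):\ m_k\ge1,\ \sum_k v_k/m_k^2\le\epsilon\Big\}.$$
This is zero if $\operatorname{tr}C\le\epsilon$. Otherwise the Lagrange conditions give the water-filling solution $m_k=\max\{1,t\,v_k^{1/3}\}$, with $t$ chosen to make the constraint tight.

**Theorem 2** *Let $\tau=\max_\nu\psi(\operatorname{Cov}(\nu))$ over probability measures on $K$. For every $\epsilon>0$,*
$$\lceil\tau\rceil\le TD\le\max\{d,\lfloor\tau\rfloor+1\}.$$
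*In particular, $TD=\lceil\tau\rceil$ whenever $\tau>d-1$ and $\tau$ is not an integer.*

**Proof:** By (3), the error is $W\mu-b$, where $W=\lambda(S+\lambda I)^{-1}$ and $b=W(\theta^*-q/\lambda)$. Also $\operatorname{tr}S=\lambda(\operatorname{tr}W^{-1}-d)$. Let $\tau'$ be the value of
$$\min_{0\prec W\preceq I,\ b}\ \lambda(\operatorname{tr}W^{-1}-d)\quad\text{s.t.}\quad\|W\mu-b\|^2\le\epsilon\ \text{ for all }\mu\in K.$$
The minimum is attained by compactness, and Lemma 1 gives $TD\ge\tau'$. Multiplying a solution by a factor slightly below $1$ keeps it feasible, makes $S\succ0$, and keeps $\operatorname{tr}S<\lfloor\tau'\rfloor+1$. So Lemma 1 also gives $TD\le\max\{d,\lfloor\tau'\rfloor+1\}$.

It remains to show $\tau'=\tau$. Replacing the constraints by their average under $\nu$ cannot increase the value. The program is convex and strictly feasible, so the value is unchanged when $\nu$ is the normalized multiplier. (If the multiplier is zero, then $\tau'=0$ and any $\nu$ will do.)

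With the best $b$, the averaged constraint is $\operatorname{tr}(W^2C)\le\epsilon$, where $C=\operatorname{Cov}(\nu)$. In an eigenbasis of $C$ we have $(W^2)_{kk}\ge W_{kk}^2$ and $(W^{-1})_{kk}\ge1/W_{kk}$. We may therefore replace $W$ by its diagonal. Setting $m_k=1/W_{kk}$ shows that the averaged program has value $\psi(C)$. ■

For $d=1$, the best $\nu$ is uniform on the two extreme students, and $\tau$ is the positive part of the first expression in (1).

### 3.2 Case Study 2: Ridge Learners with Arbitrary Centers and Weights

Now let $\mathbb A$ be any compact set of Gaussian students $(\mu,\Lambda)$ such that $G$ spans. The matrices $\Lambda$ need not commute. Let $c+MB$ be the optimal ellipsoid, and attach to each student
$$U=M^{-1}(g-c),\qquad h=U^\top M^{-1}\Lambda U.$$
A *contact law* is a probability measure on $\mathbb A$ satisfying (7). Contact laws exist by Proposition 1, and they form a weakly compact set. Define
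$$\kappa=\Phi\cdot\min\{\mathbb E_\nu h:\ \nu\text{ is a contact law}\}.$$

**Theorem 3** *As $\epsilon\to0$,*
$$TD=\Big\lceil\frac{\Phi}{\sqrt\epsilon}-\kappa+o(1)\Big\rceil.$$

**Proof:** Describe a pair $(S,q)$ with $S\succ0$ by $W=(rS)^{-1}$ and $b=Wq$. By (3), the error is $u=-r(I+rW\Lambda)^{-1}(Wg-b)$. Let $z^*=(M^{-1},M^{-1}c)$. Whenever $(W,b)\to z^*$ as $r\to0$, we have, uniformly over $\mathbb A$,
$$\|u\|^2/\epsilon=\|Wg-b\|^2-2rh+o(r).\tag{8}$$

*Lower bound.* Take an optimal lecture for each $r$. Fact (a), Theorem 1 and stability give $(q,rS)\to(c,M)$. So $S\succ0$ for small $r$, and (8) gives $\|Wg-b\|^2\le1+2rh+o(r)$ for all students.

Let $\nu$ attain $\kappa$. The measure $\Phi\nu/2$ satisfies (5) at $z^*$. By Lemma 3 with $\beta=1$,
$$\Phi\le\operatorname{tr}W^{-1}+\tfrac\Phi2\,\mathbb E_\nu\big(\|Wg-b\|^2-1\big)\le r\operatorname{tr}S+r\kappa+o(r).$$
Hence $TD\ge\operatorname{tr}S\ge\Phi/r-\kappa-o(1)$.

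*Upper bound.* Fix $\eta>0$. For small $r$, apply Lemma 3 with $\beta=1+2r(h-\eta)$, obtaining $(W_r,b_r)$ and $\omega_r$. A multiple $(1-O(r))z^*$ is feasible, so $\operatorname{tr}W_r^{-1}\le\Phi+O(r)$. Since $\beta\to1$ uniformly, stability gives $(W_r,b_r)\to z^*$. By (8), every student has $\|u\|^2/\epsilon\le1-2r\eta+o(r)$, and so is taught for small $r$.

Compare the Lagrangian at $(W_r,b_r)$ with its value at $z^*$, where $\|U\|\le1$. This gives
$$\operatorname{tr}W_r^{-1}\le\Phi-2r\int(h-\eta)\,d\omega_r.$$
Taking traces in (5) shows that the mass of $\omega_r$ tends to $\Phi/2$. Passing to the limit in (5) and in the support condition shows that every weak limit point of $\omega_r$ is $\Phi/2$ times a contact law. Thus $\liminf2\int h\,d\omega_r\ge\kappa$, and $S=(rW_r)^{-1}$ satisfies
$$\operatorname{tr}S\le\Phi/r-\kappa+\Phi\eta+o(1).$$
For small $r$ we have $\operatorname{tr}S>d$, so Lemma 1 gives $TD\le\lceil\operatorname{tr}S\rceil$. Since $\eta$ is arbitrary, the theorem follows. ■

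For $d=1$, a contact law puts mass $\frac12$ on each end of $G$, and $\kappa$ is the average of the smallest precisions at the two ends. Both expressions in (1) are therefore instances of $\Phi/\sqrt\epsilon-\kappa$.

The spanning assumption cannot be dropped, and the error term in Theorem 1 cannot be improved.

**Proposition 2** *There is a class of four Gaussian students in $\mathbb R^2$ with $\Phi=1$ and $TD=\epsilon^{-1/2}+\Theta(\epsilon^{-1/6})$.*

**Proof:** For $s,t\in\{\pm1\}$, take $\Lambda=\begin{pmatrix}2&t\\t&2\end{pmatrix}$ and choose $\mu$ so that $g=se_1$. Theorem 1 gives the upper bound.

For the lower bound, consider optimal lectures. The only ellipsoid of trace at most $1$ containing $\pm e_1$ is the segment between them. So fact (a) gives $q\to0$ and $rS\to e_1e_1^\top$. By (3), $(rS)(u/r)\to-se_1$. Since $\|u/r\|\le1$, this forces $u=-sre_1+o(r)$. The four points
$$g+\Lambda u=\big(s+O(r),\ -str+o(r)\big)$$
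lie in $q+rSB$, again by (3). The uniform measure on them has covariance entries $C_{11}=1+O(r)$, $C_{12}=o(r)$ and $C_{22}=(1+o(1))r^2$. Its eigenvalues are therefore $1+O(r)$ and $(1+o(1))r^2$. By (6),
$$r\,TD\ge\operatorname{tr}(rS)\ge1+\big(\tfrac32+o(1)\big)r^{2/3}.\qquad■$$

## 4 The Limits of Class Partitioning

Call $\limsup_{\epsilon\to0}TD/PTD$ the *gain* of a class. The gain is infinite for two students with different gradients, since one item suffices for each. The question is more delicate for a class without gaps. For an interval of prior means with common precision $\lambda$, Theorems 1 and 3 of [Zhu *et al.*, 2017] give the gain $1+\lambda$. We consider two generalizations of an interval: convex $G$ and connected $G$.

Let $N=PTD$. In an optimal partition, merge all sections that use the empty lecture into one section, possibly empty, with $n_0=0$ items. The others use $n_1,\dots,n_p\ge1$ items, where $\sum_j n_j=N$ and so $p\le N$. By fact (a),
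$$G\subseteq\bigcup_{j=0}^p(E_j+rLB),\quad\text{where }E_j\text{ is an ellipsoid of trace at most }rn_j.\tag{9}$$
We therefore need covering inequalities for $\Phi$. They are in the spirit of Kadets' inequality for inradii [Kadets, 2005], though the proofs are different.

### 4.1 Partitioning a Convex Class

**Lemma 4** *Let $G\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. Suppose that for every $\eta\in(0,1)$, $G$ is covered by finitely many nondegenerate ellipsoids of total trace at most $w+\eta$, together with finitely many balls whose squared radii sum to at most $\eta$. Then*
$$\Phi\le\big(\sqrt2+2\pi/\sqrt3\big)\,w.$$

**Proof:** Take $c,M,\nu$ as in (7) and put $P=M/\Phi$, so that $\operatorname{tr}P=1$. We bound $\Phi\operatorname{tr}P^2$ using lengths, and $\Phi(1-\operatorname{tr}P^2)$ using areas. Implied constants do not depend on $\eta$.

*Lengths.* Fix a segment in the interior of $G$. Its small orthogonal translates lie in $G$. The balls have total volume $O(\eta)$, so by Fubini's theorem some translate meets them in length $O(\eta)$. An ellipsoid meets a line in length at most twice its trace. Letting $\eta\to0$ gives $\operatorname{diam}G\le2w$.

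For independent $g,g'\sim\nu$, using $\operatorname{Cov}(\nu)=\Phi^2P^3$ and Cauchy–Schwarz,
$$4w^2\ge\mathbb E\|g-g'\|^2=2\Phi^2\operatorname{tr}P^3\ge2\Phi^2(\operatorname{tr}P^2)^2.$$
Hence
$$\Phi\operatorname{tr}P^2\le\sqrt2\,w.\tag{10}$$

*Areas.* Pass to the coordinates $U=M^{-1}(g-c)$, in which $G$ lies in $B$. A covering ellipsoid with matrix $A$ becomes a translate of $FB$, where $F=M^{-1}A$. Add its defining quadratic inequality to $\|U\|^2\le1$ and complete the square. This shows that its intersection with $B$ lies in a translate of $Q^{1/2}B$, where
$$Q=2\big((FF^\top)^{-1}+I\big)^{-1}=2FF^\top(I+FF^\top)^{-1}.$$
The singular values of $2F^\top(I+FF^\top)^{-1}$ have the form $2s/(1+s^2)\le1$. Since $MF=A$,
$$\operatorname{tr}(PQ)=\Phi^{-1}\operatorname{tr}\big(A\cdot2F^\top(I+FF^\top)^{-1}\big)\le\operatorname{tr}A/\Phi.\tag{11}$$
Let $Q_1,Q_2,\dots$ be these matrices for the covering ellipsoids.

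Draw $U_1,U_2,U_3$ independently under $\nu$. Let $\alpha$ be the area of their triangle, and let $C$ be the covariance of the uniform distribution on its three vertices. Suppose $\alpha>0$, and let a prime denote compression of a matrix to the plane of the triangle. Then $\det C'=4\alpha^2/27$, as one checks for an equilateral triangle and extends by linear maps.

By convexity the whole triangle is covered. Projecting the cover onto its plane gives $\alpha\le\pi\sum_j\sqrt{\det Q_j'}+O(\eta)$. Multiply by $\sqrt{\det C'}$ and use the arithmetic–geometric mean inequality $\sqrt{\det(C'Q_j')}\le\frac12\operatorname{tr}(CQ_j)$. We obtain
$$\frac{2\alpha^2}{\sqrt{27}}\le\frac\pi2\sum_j\operatorname{tr}(CQ_j)+O(\eta),\tag{12}$$
which also holds when $\alpha=0$.

By (7), $\mathbb EC=\frac23P$. Moreover $4\alpha^2=\|U_1\wedge U_2+U_2\wedge U_3+U_3\wedge U_1\|^2$. The cross terms have mean zero, and $\mathbb E\|U_1\wedge U_2\|^2=1-\operatorname{tr}P^2$. So $\mathbb E\alpha^2=\frac34(1-\operatorname{tr}P^2)$, a case of the random simplex formula of [Pronzato *et al.*, 2014]. Take expectations in (12), use (11), and let $\eta\to0$:
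$$\Phi(1-\operatorname{tr}P^2)\le2\pi w/\sqrt3.$$
Adding (10) completes the proof. ■

**Theorem 4** *If $G$ is convex and not contained in a line, the gain is at most $\sqrt2+2\pi/\sqrt3<5.05$, whatever $d$ and $L$ are. If $G$ is a Euclidean ball of positive radius and $d\ge2$, the gain is exactly $1$.*

**Proof:** Project (9) orthogonally onto the affine hull of $G$. Traces do not increase, since $\|\Pi A\|_1\le\operatorname{tr}A$ for a projection $\Pi$, and $\Phi$ is unchanged by (6). We may thus assume that $G$ has interior and $d\ge2$. Let $r\to0$ along a sequence on which $rN$ tends to $w=\liminf rN\le\Phi$.

If $n_j\le r^{-1/2}$, then $E_j+rLB$ lies in a ball of radius $r(n_j+L)=O(\sqrt r)$. These radii sum to at most $rN+(N+1)rL=O(1)$, so their squares sum to $O(\sqrt r)$.

If $n_j>r^{-1/2}$, Lemma 2 puts $E_j+rLB$ in a nondegenerate ellipsoid of trace $t_j\le rn_j\big(1+(dL\sqrt r)^{2/3}\big)^{3/2}$. These traces sum to at most $w+o(1)$.

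Lemma 4 now bounds $\Phi/w$, which is the gain by Theorem 1.

If $G$ is a ball of radius $\rho$, comparing volumes in the same cover gives
$$\rho^d\le\sum_j(t_j/d)^d+o(1)\le(w/d)^d+o(1).$$
Hence $w\ge d\rho=\Phi$. ■

The one-dimensional gain comes from sections taught with a single item. Such sections cover a vanishing fraction of a convex class of higher dimension, which is why $L$ drops out.

### 4.2 Partitioning a Connected Class

Let $H_d=\sum_{i=1}^d1/i$. The next proof adapts the balanced splitting of trees used for Hardy operators and Sobolev embeddings [Evans *et al.*, 2001; Solomyak, 2003]. Here each node is a whole ellipsoid, which requires an additional trace-norm estimate.

**Lemma 5** *If a finite union $\Gamma$ of ellipsoids $E_v=c_v+A_vB$ is connected, then $\Phi(\Gamma)\le8H_d\sum_v\operatorname{tr}A_v$.*

**Proof:** Let $w=\sum_v\operatorname{tr}A_v$, which we may assume is positive. Choose a spanning tree of the intersection graph, with root $o$. Pick $a_o\in E_o$, and for each other node $v$ pick a point $a_v$ common to $E_v$ and its parent's ellipsoid. Let $\nu$ be a finitely supported measure attaining (6) for $\Gamma$. Assign each $x$ in its support to a node $v(x)$ with $x\in E_{v(x)}$.

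Telescoping through the points $a_v$ along the path from $o$ to $v(x)$ gives
$$x-a_o=\sum_vA_v\xi_v(x),\qquad\|\xi_v(x)\|\le2.$$
Here $\xi_v(x)=0$ off the path. At a strict ancestor $v$ of $v(x)$, the vector $\xi_v(x)$ depends only on the next node of the path.

Let $\mathcal H=\bigoplus_v\mathbb R^d$. Define $Y:\mathbb R^d\to\mathcal H$ and $J:\mathcal H\to L^2(\nu)$ by
$$Y\theta=(A_v^{1/2}\theta)_v,\qquad(Jf)(x)=\sum_v\langle\xi_v(x),A_v^{1/2}f_v\rangle.$$
Then $(JY\theta)(x)=\langle x-a_o,\theta\rangle$, so $\operatorname{Cov}(\nu)\preceq(JY)^*(JY)$. Also $\|Y\|_2=\sqrt w$. If $\Pi$ is the projection onto the range of $Y$, which has rank at most $d$, then
$$\Phi(\Gamma)\le\|JY\|_{2/3}\le\|J\Pi\|_1\|Y\|_2\le\sqrt w\sum_{i\le d}s_i(J).$$
It therefore suffices to prove $s_{2k-1}(J)\le4\sqrt w/k$ for every $k\ge1$, since this implies $s_i(J)\le8\sqrt w/i$.

Give node $v$ the weight $\operatorname{tr}A_v/w+\nu\{x:v(x)=v\}$. The total weight is $2$. Repeatedly mark a lowest node whose remaining subtree has weight above $2/k$, and discard that subtree. At most $k-1$ nodes get marked. When the marked nodes are removed from the original tree, each component has weight at most $2/k$.

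Let $z(x)$ be the last marked node on the path from $o$ to $v(x)$, endpoints included. Split $J=J_1+J_2+J_3$ according to whether $v$ lies before, at, or after $z(x)$ on this path. If the path has no marked node, put all its terms in $J_3$.

1. The value $(J_1f)(x)$ depends on $x$ only through $z(x)$, and vanishes if $z(x)$ does not exist. So $\operatorname{rank}J_1\le k-1$.
2. The operator $J_2$ is $\bigoplus_vA_v^{1/2}$ followed by the map $f\mapsto\big(x\mapsto\langle\xi_{z(x)}(x),f_{z(x)}\rangle\big)$. These have Hilbert–Schmidt norms $\sqrt w$ and at most $2$. So $\|J_2\|_1\le2\sqrt w$, and $s_k(J_2)\le2\sqrt w/k$.
3. The operator $J_3$ is block diagonal over the components. Consider a component with total trace $aw$ and $\nu$-mass $b$. Its block has Hilbert–Schmidt norm at most $\sqrt{4abw}\le(a+b)\sqrt w$. So $\|J_3\|\le2\sqrt w/k$.

Hence $s_{2k-1}(J)\le s_k(J_1)+s_k(J_2)+\|J_3\|\le4\sqrt w/k$. ■

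**Theorem 5** *If $G$ is connected, then for every $\epsilon>0$ for which (2) holds,*
$$TD\le12(1+L)H_d\cdot PTD+(3L+1)d.$$

**Proof:** Discard the sets in (9) that miss $G$. The rest are closed and cover a connected set, so their intersection graph has a spanning tree with at most $N$ edges. For each edge $ij$, join $E_i$ to $E_j$ by a segment of length at most $2rL$. Such a segment is an ellipsoid of trace at most $rL$.

The $E_j$ and these segments form a connected set $\Gamma$, and Lemma 5 gives $\Phi(\Gamma)\le8H_d(1+L)rN$. Also $G+rLB\subseteq\Gamma+2rLB$. Apply Lemma 2, fact (b), and the inequality $(a^{2/3}+b^{2/3})^{3/2}\le\sqrt2(a+b)$. They give
$$TD\le\sqrt2\,\big(8H_d(1+L)N+2dL\big)+d,$$
which implies the claim. ■

### 4.3 An Example Attaining the Bound

Theorem 5 bounds the gain by $12(1+L)H_d$ whenever $G$ is connected and has more than one point. This is optimal in $d$ and $L$ simultaneously, up to an absolute constant, even within case study 1.

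**Proposition 3** *For every $d\ge2$ and $\lambda>0$, there is a class of students $(\mu,\lambda I)$ with connected $G$ whose gain is at least $(1+\lambda)H_{\lfloor d/2\rfloor}/\pi$.*

**Proof:** Let $\ell=\lfloor d/2\rfloor$. Take the prior means $\theta^*-\gamma(t)$ for $0\le t\le2\pi$, where
$$\gamma(t)=\big(k^{-3/2}\cos kt,\ k^{-3/2}\sin kt\big)_{k=1}^{\ell}\in\mathbb R^{2\ell}\subseteq\mathbb R^d.$$
Then $g=\lambda\gamma(t)$ and $\|\gamma'(t)\|=\sqrt{H_\ell}$. For uniform $t$, the covariance of $g$ has the eigenvalues $\lambda^2k^{-3}/2$, each twice. By (6) and Theorem 1,
$$TD\ge(1-o(1))\,2\lambda H_\ell^{3/2}/r.$$

For any $t_0$, let $S$ be the projection onto the plane spanned by $\gamma(t_0)$ and $\gamma'(t_0)$, and let $q=\lambda\gamma(t_0)$. By Lemma 1, this lecture needs two items. The error of student $t$ has norm
$$\big\|\lambda(S+\lambda I)^{-1}(\gamma(t)-\gamma(t_0))\big\|=\frac{\lambda\sqrt{H_\ell}}{1+\lambda}\,|t-t_0|+O(|t-t_0|^2),$$
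uniformly in $t_0$. Two items thus teach any parameter interval of length $(2-o(1))\,r(1+\lambda)/(\lambda\sqrt{H_\ell})$. Dividing $[0,2\pi]$ into such intervals gives
$$PTD\le(1+o(1))\frac{2\pi\lambda\sqrt{H_\ell}}{(1+\lambda)r}.$$
The ratio of the two bounds proves the claim. ■

## 5 Discussions

In one dimension, teaching a class amounts to teaching its two extreme students. In general their role passes to a distribution on the students where the optimal ellipsoid touches $G$. By (7), the teacher's effort in each principal direction is asymptotically proportional to the cube root of that distribution's variance.

Several questions remain open. Our formulas for $TD$ are sharp only for lectures of at least about $d$ items. Below that size the rank condition of Lemma 1 matters, and we have only bounds. We have not quantified the $o(1)$ term in Theorem 3. We do not know whether the constant in Theorem 4 can be lowered to $1$ for all convex classes, as it can for balls. Finally, our smoothness assumption excludes regularizers with a corner at the target, such as the lasso with a sparse $\theta^*$.
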